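# The number of transitivity constraints needed in the linear ordering problem with a given majority tournament

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard 0-1 formulation of the linear ordering problem on $n$ vertices has a cubic number of transitivity constraints. Suppose that there are no ties and that only the majority tournament $T$ is known. For every $T$, we determine up to an absolute constant factor how many of these constraints are needed. The answer is a sum $K(T)$ of local connectivities. A set of at most $88K(T)$ constraints, found in polynomial time, preserves the optimal solutions for all weights with tournament $T$, and no set of fewer than $K(T)/3$ does. The same set preserves the linear programming bound. Every linear relaxation that matches this bound for all such weights has $\Omega(n^2+K(T))$ inequalities, even with additional variables. In contrast, for nonnegative weights, $O(\varepsilon^{-1}n^2\log n)$ sampled constraints suffice when a relative error $\varepsilon$ in the total weight is allowed.

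**Keyword:** Linear ordering problem; Transitivity constraints; Redundant constraints; Extended formulations; Tournaments

## 1 Introduction

Let $V$ be a set of $n\ge3$ vertices and $A$ the set of ordered pairs of distinct vertices. A *tournament* is a subset of $A$ containing exactly one of $(u,v)$ and $(v,u)$ for each pair. We identify a *linear ordering* of $V$ with the acyclic tournament formed by its forward arcs.

Given weights $w:A\to\mathbb R$, the *linear ordering problem* asks for a linear ordering of the largest total weight. This NP-hard problem covers the triangulation of input-output tables and the voting rules of Kemeny and Slater (see [4] for a survey). Exact methods, such as that of [8], usually start from the following model.

$$
\begin{aligned}
(P):\quad \text{maximize}\quad & \sum_{(u,v)\in A}w_{uv}x_{uv}\\
\text{subject to}\quad & x_{uv}+x_{vu}=1 && ((u,v)\in A),\\
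& x_{uv}+x_{vr}+x_{ru}\le2 && (u,v,r\in V\text{ distinct}),\\
& x_{uv}\in\{0,1\} && ((u,v)\in A).
\end{aligned}
$$

Its $2\binom n3$ inequalities are the *transitivity constraints*. We denote the one displayed by the directed triangle $(u,v,r)$.

Sukegawa and Mizuno [15] asked which of these can be dropped on the basis of $A^+=\{(u,v):w_{uv}\ge w_{vu}\}$. They proved that the triangles with no arc in $A^+$ are redundant, which still leaves at least $\binom n3$ constraints. They removed further classes when $A^+$ has no directed cycle longer than four, but found cycles of length $n$ in the benchmark instances. Local rules of a similar kind are known for clique partitioning [9, 14], where Sukegawa [14] recently asked for criteria based on global structure. Smaller systems are also known for partitioning and acyclicity in sparse graphs [11, 13], but a tournament is never sparse.

In this paper, we answer the question of [15] up to a constant factor for every $A^+$ without ties. We also show that the resulting linear program is, up to a constant factor, the smallest of its strength among all linear relaxations. Finally, we show that a nearly quadratic number of constraints is enough for nonnegative weights if a small error is accepted.

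## 2 Redundant transitivity constraints

For a set $H$ of transitivity constraints, let $(P_H)$ be the problem $(P)$ with all other transitivity constraints removed. Let $(LP)$ and $(LP_H)$ be the relaxations with $0\le x_{uv}\le1$.

If there are no ties, then $A^+$ is a tournament, called the *majority tournament*. We say that $H$ is *sufficient* for a tournament $T$ if $(P_H)$ and $(P)$ have the same optimal solutions for every $w$ with $A^+=T$.

A *return path* of an arc $e=(u,v)\in T$ is a directed path from $v$ to $u$ in $T$. Let $\kappa(e)$ be the largest number of internally vertex-disjoint return paths of $e$, and put

$$K(T)=\sum_{e\in T}\kappa(e).$$

**Theorem 1.** *Let $T$ be a tournament. Every set sufficient for $T$ has at least $K(T)/3$ constraints. A sufficient set $H$ with $|H|\le88K(T)$ can be found in polynomial time. For this $H$, the problems $(LP_H)$ and $(LP)$ also have the same optimal solutions whenever $A^+=T$.*

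Next we allow arbitrary inequalities and variables. For $e=(u,v)\in T=A^+$, put $c_e=w_{uv}-w_{vu}>0$. Maximizing the weight is the same as minimizing the *loss* $\sum_{e\in T}c_e(1-x_e)$.

A *linear relaxation* is a system of linear equations and inequalities, in $(x_e)_{e\in T}$ and any further real variables, such that every linear ordering extends to a solution. It may depend on $T$. For $\alpha\ge1$, we call it *$\alpha$-strong* for $T$ if, for every $\boldsymbol c>0$, each of its solutions has loss at least $1/\alpha$ times the minimum loss in $(LP)$.

**Theorem 2.** *For every tournament $T$, every $\alpha$-strong linear relaxation has $\Omega(\alpha^{-13}(n^2+K(T)))$ inequalities, where the implied constant is absolute.*

Thus, for fixed $\alpha$, the smallest $\alpha$-strong relaxation has $\Theta(n^2+K(T))$ inequalities, and $(LP_H)$ from Theorem 1 attains this size.

**Remark 1.** Long cycles do not force many constraints. If some ordering makes every backward arc of $T$ span at most $b$ positions, then $K(T)\le5b\binom n2$. This follows from (1) below, with groups of $b$ consecutive vertices as layers. Such a tournament can have a cycle of length $n$ already for $b=1$. On the other hand, $K(T)$ is at least three times the number of directed triangles of $T$.

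**Remark 2.** If there are ties, we can apply the construction to any tournament $T\subseteq A^+$. The proof shows that the optimal values are preserved and that topological sorting recovers an optimal ordering. We do not claim that the size is then nearly minimum.

When $K(T)$ is cubic, these theorems rule out a subcubic exact reduction based on $T$ alone. The situation changes if we read the weights and accept a small error. Let $z^*$ be the optimal value of $(P)$. The *disagreement* of $\boldsymbol x$ is $\sum_{(u,v)\in A}w_{vu}x_{uv}$, the quantity minimized in voting.

**Theorem 3.** *Let $w\ge0$ and $0<\varepsilon\le1$.*

*(i) One can sample a set $H$ in polynomial time so that the following holds with probability at least $1/2$. We have $|H|=O(\varepsilon^{-1}n^2\log n)$, and every feasible solution of $(P_H)$ can be rounded in polynomial time to a linear ordering while losing weight at most $\varepsilon z^*$.*

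*(ii) If $w_{uv}+w_{vu}=1$ for all pairs, one can likewise sample $H$ with $|H|=O(\varepsilon^{-2}n^2\log n)$ so that every optimal solution of $(P_H)$ rounds to a linear ordering whose disagreement is at most $1+\varepsilon$ times the minimum.*

*(iii) If $3\sqrt{(\ln n)/n}\le\varepsilon\le1/8$, there are 0-1 weights for which the optimal value of $(P_H)$ exceeds $(1+\varepsilon)z^*$ whenever $|H|\le\binom n2/(96\varepsilon)$.*

## 3 Proofs

We begin with four lemmas. Paths and cycles are directed, and $T[N]$ is the tournament induced by $N\subseteq V$. A vertex of a tournament on $\nu$ vertices is *central* if its in-degree and out-degree are both less than $7\nu/8$. Degrees are also used to locate separators of tournaments in [12].

**Lemma 1.** *A tournament on $\nu\ge2$ vertices has at least $\nu/2+1$ central vertices.*

*Proof.* Suppose that $k\ge1$ vertices have in-degree at least $7\nu/8$. Each has out-degree at most $\nu/8-1$, while their average out-degree is at least $(k-1)/2$. Hence $k\le\nu/4-1$. The same holds with the directions reversed. So at least $\min\{\nu,\nu/2+2\}$ vertices are central. □

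The integer part of the next lemma is close to Lemma 1 of [15]. The fractional part is the known equivalence of the cycle and triangle relaxations [10]. We include a proof.

**Lemma 2.** *Let $\boldsymbol x\in[0,1]^T$ satisfy $\sum_{e\in C}x_e\le|C|-1$ for every cycle $C$ of a tournament $T$. Then $(LP)$ has a feasible solution $\boldsymbol x'$ with $x'_e\ge x_e$ for all $e\in T$. If $\boldsymbol x$ is integral, $\boldsymbol x'$ can be taken integral.*

*Proof.* In the integral case, the arcs of $T$ with $x_e=1$ form an acyclic graph, and we take a topological ordering.

In general, put $y_e=1-x_e$ on $T$ and $y_e=1$ on $A\setminus T$. Every cycle of $(V,A)$, including those with two arcs, has $y$-length at least 1. Choose a minimal vector $\boldsymbol y'$ with this property and $0\le\boldsymbol y'\le\boldsymbol y$.

Suppose that $y'_{uv}+y'_{vu}>1$. Both terms are positive, so by minimality each of the two arcs lies on a cycle of length exactly 1. Removing the two arcs and joining the remaining paths gives a closed walk of length less than 1, a contradiction. Hence $y'_{uv}+y'_{vu}=1$ for all pairs, and $\boldsymbol x'=\boldsymbol 1-\boldsymbol y'$ is as required. □

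The definition of $K(T)$ allows different return paths for each arc. Our main structural lemma shows that one family of disjoint paths accounts for a constant share of $K(T)$, up to $O(n^2)$. An arc $(u,v)\in T$ *closes* a path $Q=p_0\dots p_k$, where $k\ge0$, if $u,v\notin Q$ and $(p_k,u),(v,p_0)\in T$.

**Lemma 3.** *Every tournament $T$ has a family $\mathcal Q$ of vertex-disjoint paths such that $K(T)\le112\tau+224n^2$, where $\tau$ is the number of pairs $(Q,e)$ in which $Q\in\mathcal Q$ and $e$ closes $Q$.*

*Proof.* Take a strong component $N$ with $\nu\ge3$ vertices. In $T[N]$, let $Q=p_0\dots p_k$ be a shortest path from a vertex $p_0$ of minimum out-degree to a vertex $p_k$ of maximum out-degree. Add $Q$ to $\mathcal Q$, delete its vertices, and repeat until no cycle remains. We analyze one step inside $T[N]$, writing $|Q|=k+1$.

*Many arcs close $Q$.* Let $U$ be the set of out-neighbors of $p_k$ and $W$ the set of in-neighbors of $p_0$. Then $|U|\ge(\nu-1)/2$, and the minimum out-degree is $|N\setminus W|-1$. Hence each vertex of $N\setminus W$ has at least as many out-neighbors in $W$ as in-neighbors in $N\setminus W$. Summing over $U\setminus W$, and adding the arcs inside $U\cap W$, we find at least

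$$\binom{|U\setminus W|}2+\binom{|U\cap W|}2\ge\frac{|U|^2}4-\frac{|U|}2\ge\frac{\nu^2}{16}-\nu$$

arcs with tail in $U$ and head in $W$. At most $|Q|\nu$ of them meet $Q$. So at least $\nu^2/16-2|Q|n$ arcs close $Q$. Summing over all steps gives $\sum\nu^2\le16\tau+32n^2$.

*An arc disjoint from $Q$ loses at most four return paths.* Let $(u,v)$ be such an arc. By Menger's theorem, its value of $\kappa$ in $T[N\setminus Q]$ is the size of a set $S$, avoiding $u$ and $v$, that meets all its return paths there. Let $R$ be the set reachable from $v$ in $T[N\setminus(Q\cup S)]$, and let $R'$ be the rest of that tournament. Then $u\in R'$, and all arcs between $R'$ and $R$ point to $R$.

If no vertex of $Q$ has an out-neighbor in $R'$, then $S$ meets all return paths in $T[N]$ too. Otherwise, let $p_i$ be the first vertex with an out-neighbor $a\in R'$. If $(b,p_j)\in T$ with $b\in R$, then $p_i,a,b,p_j$ is a path, so $j\le i+3$ because $Q$ is shortest. For the same reason, no arc skips forward along $Q$. Every arc leaving $R\cup\{p_0,\dots,p_{i-1}\}$ therefore ends in $S$ or in some $p_j$ with $i\le j\le i+3$. Thus $\kappa\le|S|+4$ in $T[N]$.

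*The arcs meeting $Q$ contribute at most $5\nu^2$.* Let the layer $L_j$ consist of the vertices at distance $j$ from $p_0$. An arc raises the layer index by at most one. We claim that an arc $e$ with an end in $L_i$ satisfies

$$\kappa(e)\le\sum_{|j-i|\le2}|L_j|.\tag{1}$$

Each return path has an internal vertex and forms a cycle with $e$. If this cycle leaves the five layers in (1), it visits both $L_{i-2}$ and $L_{i-1}$, or both $L_{i+1}$ and $L_{i+2}$. At most one of these two visits is at an end of $e$. So every return path has an internal vertex in the five layers, which proves (1). Since $p_i\in L_i$ and $p_i$ meets fewer than $\nu$ arcs, the total is at most $5\nu^2$.

Finally, $K$ is additive over strong components. One step thus lowers it by at most $4\binom\nu2+5\nu^2\le7\nu^2$, and it ends at zero. Hence $K(T)\le7\sum\nu^2\le112\tau+224n^2$. □

The last lemma follows the method of Chan, Lee, Raghavendra and Steurer [3], which combines a signed test function with an entropy bound.

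**Lemma 4.** *Let $\mathcal T$ be a set of directed triangles with distinct vertex sets in a finite set $W$. Let $\alpha\ge1$ and $L=\lceil12\alpha\rceil$. For $\sigma:W\to\{1,\dots,L\}$, sort $W$ by increasing $\sigma$, breaking ties by a fixed ordering. Let $\beta_t(\sigma)\in\{1,2\}$ be the number of backward arcs of $t\in\mathcal T$. If all functions $\beta_t-1/\alpha$ are nonnegative combinations of the same $m$ nonnegative functions, then $|\mathcal T|=O(\alpha^{13}m)$.*

*Proof.* Write $\beta_t-1/\alpha=\sum_i\lambda_{ti}g_i$. We may assume that each $g_i$ has maximum 1, so that $\lambda_{ti}\le2$. Let $\mathbb E$ denote the average over uniform $\sigma$.

Let $\mu_{uv}(\sigma)$ equal $L$ if $\sigma(v)\equiv\sigma(u)+1\pmod L$, and 0 otherwise. For $t=(u,v,r)$, put

$$D_t=\mu_{uv}+\mu_{vr}+\mu_{ru}-2.$$

Averaging $D_t$ over $\sigma(r)$ gives $\mu_{uv}$, and similarly for the other two vertices. Whether $(u,v)$ is backward depends only on $\sigma(u)$ and $\sigma(v)$. When $\mu_{uv}>0$, it is backward exactly if $\sigma(u)=L$. Hence $\mathbb E[D_t]=1$ and $\mathbb E[D_t\beta_t]=3/L$. With $\delta=1/(8\alpha)$, we obtain

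$$\mathbb E[(D_t+\delta)(\beta_t-1/\alpha)]\le\frac3L-\frac1\alpha+2\delta\le-\frac1{2\alpha}.\tag{2}$$

Fix $g=g_i$ and put $p=\mathbb E[g]$. Call $t$ *bad* if $\mathbb E[(D_t+\delta)g]<0$. To count the bad triangles, draw $\sigma$ with density $g/p$. For $J\subseteq W$, let $h(J)=|J|\ln L-\operatorname{Ent}(\sigma|_J)$, where $\operatorname{Ent}$ is Shannon entropy. The function $h$ is nondecreasing, $h(\emptyset)=0$, and $h(W)\le\ln(1/p)$.

Start with $J=\emptyset$. While some bad triangle $t=(u,v,r)$ has a vertex outside $J$, say $r$, add its vertices to $J$. Since conditioning does not increase entropy, $h$ grows by at least

$$\ln L-\operatorname{Ent}(\sigma(r)\mid\sigma(u),\sigma(v)).$$

This is the relative entropy of the law of $\sigma|_t$ with respect to the law obtained by resampling $\sigma(r)$ uniformly. The mean of $D_t$ is less than $-\delta$ under the first law and nonnegative under the second. As $D_t$ ranges in an interval of length $3L$, the two laws have total variation distance at least $\delta/(3L)$. By Pinsker's inequality, $h$ grows by at least $2\delta^2/(9L^2)$.

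The process therefore stops with $|J|=O(\alpha^4\ln(1/p))$, and there are at most $|J|^3$ bad triangles. Since $D_t\ge-2$ and $p\ln^3(1/p)<2$,

$$\sum_t\lambda_{ti}\,\mathbb E[(D_t+\delta)g_i]\ge-4p|J|^3\ge-O(\alpha^{12}).$$

Summing over $i$ and comparing with (2) gives $|\mathcal T|/(2\alpha)=O(\alpha^{12}m)$. □

### Proof of Theorem 1

*Lower bound.* Let $H$ be sufficient and $e=(u,v)\in T$. Suppose that $H$ contains fewer than $\kappa(e)$ constraints of the form $(u,v,r)$. Then some return path $Q$ of $e$ avoids all the corresponding vertices $r$.

Take a linear ordering that begins with $Q$, and reverse its single arc $(v,u)$. The directed triangles of the resulting tournament are the $(u,v,r)$ with $r$ internal to $Q$. This tournament is therefore feasible for $(P_H)$, and it contains the cycle $C$ formed by $Q$ and $e$.

Give weight $n^2$ to the arcs of $C$, weight 1 to the other arcs of $T$, and weight 0 to the rest. Then $A^+=T$. Our solution has weight at least $|C|n^2$, while every linear ordering has weight at most $(|C|-1)n^2+\binom n2$. This contradicts sufficiency. So each $e\in T$ lies in at least $\kappa(e)$ members of $H$, and $3|H|\ge K(T)$.

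*Construction.* We use nested dissection [7], with constraints consisting of a vertex and an arc as in [11]. We build a forest whose nodes are vertex sets. The roots are the strong components of $T$ with at least three vertices.

Consider a node $N$ of size $\nu_N$, and let $Z_N$ be the set of central vertices of $T[N]$. Among the arcs inside $Z_N$, choose $(u,v)$ with the fewest internally disjoint return paths in $T[N]$, and call this number $s_N$. By Menger's theorem, some $S_N\subseteq N\setminus\{u,v\}$ of size $s_N\ge1$ meets all its return paths in $T[N]$. Put into $H$ the constraints

$$(r,a,b)\qquad(r\in S_N,\ (a,b)\in T[N\setminus\{r\}]).$$

The children of $N$ are the strong components of $T[N\setminus S_N]$ with at least three vertices. There are at most $n$ nodes, so maximum flow computations give $H$ in polynomial time.

*Sufficiency.* Let $C=v_1\dots v_k$ be a cycle of $T$, and $N$ the lowest node containing it. Then $C$ meets $S_N$, say at $v_1$. The constraints $(v_1,v_i,v_{i+1})$ for $2\le i<k$ belong to $H$. Adding them and using the equations gives $\sum_{e\in C}x_e\le k-1$.

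Thus Lemma 2 applies to any optimal solution $\boldsymbol x$ of $(P_H)$ or $(LP_H)$. Since all $c_e$ are positive, optimality forces $\boldsymbol x'=\boldsymbol x$. Hence $\boldsymbol x$ satisfies all transitivity constraints, and the optimal solution sets coincide.

*Size.* For the arc $(u,v)$ chosen at $N$, let $R$ be the set reachable from $v$ in $T[N\setminus S_N]$, and $R'$ the rest. Then $u\in R'$, and all arcs between the two sets point to $R$. So $R$ consists of out-neighbors of $u$, and $R'$ of in-neighbors of $v$. Every child lies in $R$ or $R'$. As $u$ and $v$ are central, it has fewer than $7\nu_N/8$ vertices.

Charge an arc inside $Z_N$ to $N$ if no node eleven generations below $N$ contains both its ends. Those nodes are disjoint, and each has fewer than $(7/8)^{11}\nu_N<\nu_N/4$ vertices. By Lemma 1, each vertex of $Z_N$ meets at least $\nu_N/4$ charged arcs. Hence at least $\nu_N^2/16$ arcs are charged to $N$, and each has $\kappa(e)\ge s_N$.

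The nodes containing a given arc form a chain, and the arc can be charged only to the last eleven. Therefore

$$|H|\le\frac12\sum_Ns_N\nu_N^2\le\frac12\cdot16\cdot11\,K(T)=88K(T).\qquad\square$$

### Proof of Theorem 2

Consider an $\alpha$-strong relaxation with $m$ inequalities. Let $\boldsymbol c$ decrease to the indicator vector of an arc or of a cycle of $T$. Since $(LP)$ implies the cycle inequalities, every solution of the relaxation satisfies

$$1-x_e\ge0\quad(e\in T),\qquad\sum_{e\in C}(1-x_e)-\frac1\alpha\ge0\quad(C\text{ a cycle of }T).\tag{3}$$

We use the factorization argument of Yannakakis [16]. Fix one solution extending each linear ordering. The $m$ slacks and the constant 1 are then nonnegative functions on the orderings. By Farkas' lemma, each left-hand side in (3) is a nonnegative combination of these $m+1$ functions.

For every pair of vertices, there are two orderings that differ only on that pair. So the constant 1 and the functions $1-x_e$ are linearly independent, and $m\ge\binom n2$.

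Now take $\mathcal Q$ and $\tau$ from Lemma 3, and select each path independently with probability $1/2$. A pair $(Q,(u,v))$ counted by $\tau$ *survives* if $Q$ is selected and neither $u$ nor $v$ lies on a selected path. This has probability at least $1/8$, so we can fix a selection with at least $\tau/8$ survivors.

Let $W$ have one element for each selected path and one for each remaining vertex. Each survivor gives a triangle $t=(Q,u,v)$ on $W$. These triangles have distinct vertex sets, since each contains exactly one selected path.

An ordering of $W$ expands to an ordering of $V$ in which each selected path runs forward. The cycle formed by $Q,u,v$ then has exactly as many backward arcs as $t$. Hence Lemma 4 applies with $m+1$ functions, and $\tau=O(\alpha^{13}m)$. Together with Lemma 3 and $m\ge\binom n2$, this gives $n^2+K(T)=O(\alpha^{13}m)$. □

### Proof of Theorem 3

We round a tournament $X$ by a variant of the pivoting method of Ailon, Charikar and Newman [2]. Give each pair a cost $d_{uv}=d_{vu}\ge0$. For a block $B\subseteq V$ and $r\in B$, let $f(r,B)$ be the total cost of the pairs in $B$ that form a directed triangle of $X$ with $r$. Put $F(B)=\sum_{r\in B}f(r,B)$.

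Start with $B=V$. If $|B|\ge2$, choose a central vertex $r$ of $X[B]$ minimizing $f(r,B)$. Place its in-neighbors in $B$ before it and its out-neighbors after it, and recurse on these two blocks. Each has size less than $7|B|/8$. The arcs reversed in this step are exactly those counted by $f(r,B)$. By Lemma 1, the total cost $\phi$ of all reversed arcs satisfies

$$\phi\le\sum_B\frac{2F(B)}{|B|}.\tag{4}$$

**(i)** Let $d_{uv}=|w_{uv}-w_{vu}|$, and let $M$ be the sum of these costs over all pairs. We may assume $M>0$. A random ordering shows that $z^*\ge M/2$. Put $\Lambda=152\varepsilon^{-1}n\ln n$.

Independently for each vertex $r$ and each pair $\{u,v\}$ not containing it, keep both constraints on $\{r,u,v\}$ with probability $\min\{1,\Lambda d_{uv}/M\}$. By Markov's inequality, $|H|\le8n\Lambda$ with probability at least $3/4$.

Fix an integer $s\le n$. There are at most $n^{2n}e^{ns}$ ways to choose disjoint blocks of size at most $s$ and a tournament on each. A given choice violates no kept constraint with probability at most $\exp(-\Lambda\sum_BF(B)/M)$. By a union bound, with probability at least $1-n^{1-n}\ge8/9$,

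$$\sum_BF(B)\le\frac{Mn}{\Lambda}(s+3\ln n)\tag{5}$$

holds for all $s$, all such families of blocks, and all $X$ feasible for $(P_H)$.

Group the blocks of the rounding by size into the classes $(7s_j/8,s_j]$, where $s_j=(7/8)^jn\ge1$. Blocks in the same class are disjoint. There are at most $9\ln n$ classes, and $\sum_j1/s_j\le8$. By (4) and (5), the weight lost is at most

$$\phi\le\frac{16Mn}{7\Lambda}\sum_j\Bigl(1+\frac{3\ln n}{s_j}\Bigr)\le\frac{76Mn\ln n}{\Lambda}=\frac{\varepsilon M}2\le\varepsilon z^*.$$

**(ii)** Let $\Delta^*$ be the minimum disagreement of a linear ordering. Number the vertices $1,\dots,n$ by nonincreasing $\sum_vw_{uv}$. Coppersmith, Fleischer and Rudra [5] proved that, when $w\ge0$ and $w_{uv}+w_{vu}=1$, this ordering $\pi_0$ has disagreement at most $5\Delta^*$.

We sample at a rate inversely proportional to distance in $\pi_0$, as is done for pairs in [1]. For a triple $t$, put $\ell(t)=\max t-\min t$. Let $\gamma=\varepsilon/2400$ and $\Lambda=240\gamma^{-2}\ln n$. Independently for each $t$, keep both its constraints with probability $\min\{1,\Lambda/\ell(t)\}$. At most $n\ell$ triples have $\ell(t)=\ell$, so $|H|\le8n^2\Lambda$ with probability at least $3/4$.

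At most $n^{2k}$ tournaments differ from $\pi_0$ on exactly $k$ pairs. A union bound shows that, with probability at least $1-\sum_{k\ge1}n^{-3k}\ge25/26$, every feasible $X$ differing from $\pi_0$ on $k$ pairs satisfies

$$\sum_{t\text{ cyclic in }X}\frac1{\ell(t)}\le\frac{5k\ln n}{\Lambda}.\tag{6}$$

Round such an $X$ with unit costs to an ordering $\pi$, and let $a_v=|\pi(v)-v|$. Each $a_v$ is at most the number of pairs containing $v$ on which $\pi$ and $\pi_0$ differ. Hence $\sum_va_v\le2(k+\phi)$. In (4), each cyclic triple $t\subseteq B$ contributes $6/|B|$. We split these terms into two kinds.

First consider the terms with $|B|\ge\gamma\ell(t)$. The sizes of the blocks containing $t$ decrease geometrically, so $t$ contributes at most $48/(\gamma\ell(t))$. By (6), the total is at most $\gamma k$.

Next let $|B|<\gamma\ell(t)$. As $B$ is an interval of $\pi$, some $v\in t$ has $a_v\ge(\ell(t)-|B|)/2\ge|B|/(4\gamma)$. Charge the term to $v$. This vertex lies in at most $|B|^2/2$ triples of $B$, so it receives at most $3|B|$ from $B$. Over all blocks containing it with $|B|\le4\gamma a_v$, it receives at most $96\gamma a_v$.

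Thus $\phi\le193\gamma(k+\phi)$, which gives $\phi\le\varepsilon k/6$. If $X$ is optimal for $(P_H)$, its disagreement is at most $\Delta^*$. On each pair where $X$ and $\pi_0$ differ, their disagreements add up to 1, so $k\le6\Delta^*$. The disagreement of $\pi$ is therefore at most $\Delta^*+\phi\le(1+\varepsilon)\Delta^*$.

**(iii)** As in [6], apply Hoeffding's inequality to a random tournament and take a union bound over the $n!$ orderings. This gives a tournament $T$ whose indicator weights satisfy

$$z^*\le\frac12\binom n2+\frac12n^{3/2}\sqrt{\ln n}\le\frac{1+\varepsilon}2\binom n2.$$

Let $k=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$, so that $|H|\le k\binom n2/6$. Give the vertices independent uniform labels in $\{1,\dots,k\}$ and sort them by label, breaking ties at random. The expected weight is $\frac12\binom n2$.

Call a pair *free* if its labels are equal and it lies in no triangle of $H$ with three equal labels. Reorient every free pair according to $T$. A triangle of $H$ with equal labels is unchanged, and a triangle with unequal labels cannot become cyclic. So the result is feasible for $(P_H)$.

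The expected number of free pairs is at least $\binom n2/k-3|H|/k^2\ge4\varepsilon\binom n2$. Given the labels, each of them gains weight $1/2$ in expectation. The optimal value of $(P_H)$ is therefore at least $\frac{1+4\varepsilon}2\binom n2>(1+\varepsilon)z^*$. □

## 4 Conclusion

For every majority tournament $T$, the quantity $K(T)$ gives, up to a constant factor, the number of transitivity constraints needed to serve all weights with that tournament. Apart from an $n^2$ term, it also gives the size of the smallest linear relaxation of comparable strength. What matters is thus the number of disjoint return paths, rather than the length of the longest cycle used in [15].

The lower bounds in Theorems 1 and 2 concern all weights with a given tournament, and a single weight vector may need fewer constraints. We have not optimized the constants or carried out computational experiments. Two questions remain open here: whether a similar characterization holds when many pairs are tied, and whether the logarithmic gap between parts (i) and (iii) of Theorem 3 can be closed.
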